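# Optimal Accuracy of Online Weak Forms on Band-limited Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online weak-form identification of partial differential equations (online WSINDy) stores $K$ equally spaced snapshots and integrates them against a temporal test function. This paper determines how small the resulting quadrature residual can be, over all test functions of unit mass, for noise-free data whose temporal frequencies are at most $\theta/\Delta t$. For fixed $0<\theta<2\pi$ and large $K$, the optimal worst-case residual is $\tan(\theta/8)^{2K}$. This holds up to constant factors for equations of first order in time, and up to powers of $K$ for equations of second order. In the first-order case an explicit nonnegative test function attains the rate. Exponential convergence therefore persists up to twice the Nyquist frequency, where it stops. The lower bound extends to all estimators that know a signal and a library term only through their $K$ samples. We also give a calculation that matches a spurious term reported for the three-dimensional wave equation.

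## 1. Context and Motivations

Sparse identification of nonlinear dynamics (SINDy, [2]) selects a differential equation from a library of candidate terms. Its weak form (WSINDy, [3, 4], see also [5]) moves derivatives onto test functions. Messenger, Dall'Anese and Bortz [1] introduced an online version that retains only $K$ snapshots. Their regret bound compares the iterates with minimizers of the discretized cost, so it does not measure the error made in forming that cost.

Their experiments show that this error matters. Short memory causes failure, and nine snapshots of a wave equation produce a spurious term. They infer that higher time derivatives need more memory, and they leave open how the error depends on the test function, the sampling rate and $K$.

Previous analyses of weak-form quadrature give algebraic rates in terms of smoothness ([3, 5, 6]), or select the support of a given test function from an estimate of the error ([7]). We know of no sharp lower bound over all test functions.

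The closest sharp result concerns interpolation. Huang and Zhang [8] proved that $K$ samples determine an $L^2$-normalized function of bandwidth $\theta\le\pi$ near their center with optimal error of order $K^{-1/2}\tan(\theta/4)^K$. Optimal sampling windows are studied in [9]. Gaussian-regularized sampling with derivatives ([11], following [10]) converges for $\theta<2\pi$, with exponential factor $e^{-(2\pi-\theta)K/4}$. A discretized weak form is also a linear multistep formula ([13]) or a compact difference scheme ([12]). The dispersion error of such a scheme is a matter of classical rational approximation (cf. [14]). Here we study the residual, which controls the regression under the conditioning hypothesis of [1].

We show that for band-limited data the optimal residual has exponential rate $\tan(\theta/8)^{2K}$, for both time derivatives considered in [1]. This is the rate of [8] with the number of samples doubled and the timestep halved.

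Several of our tools are classical: residue representations of sampling errors ([10, 11]), squared nodal functions as in Hermite interpolation, and the discretization of a measure by cell centroids ([16]). Second-order equations lead to $(0,2)$ interpolation in the sense of [15], where first derivatives are unavailable. We treat this case through an inequality for a discrete Hilbert transform with a diagonal term, which serves for both the upper and the lower bound.

### 1.1. Notation

We write $K=2m+1$ and $n=K/2$. The *nodes* are the integers $j=-m,\dots,m$, and unmarked sums run over them. Unless stated otherwise, $\theta\in(0,2\pi)$ is fixed, and
$$\sigma=\sin(\theta/4),\qquad \eta=\cos(\theta/4),\qquad \tau=\tan(\theta/8),\qquad M=n/\sigma>n .$$
Positive constants $c,C$, and those implied by $\asymp$, depend only on $\theta$. A subscript $K$ allows dependence on $K$. Throughout, $K$ is sufficiently large in terms of $\theta$, except in the numerical examples.

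## 2. Problem Formulation

Consider an equation $\partial_t^pu=\sum_\alpha \mathbf w^\star_\alpha\Theta_\alpha(u)$, with $p\in\{1,2\}$, constant coefficients, and library terms $\Theta_\alpha$ that contain no time derivatives. To isolate the effect of memory, we take noise-free data and exact spatial integrals.

Convolve $u$ and $\Theta_\alpha(u)$ with a spatial test function and evaluate at query points $q\in\mathcal Q$. This gives signals $y_q$ and $g_{q,\alpha}$. We regard them as functions of $s$, the time from the center of the current window in units of $\Delta t$. For a real temporal test function $\phi$ supported in $(-n,n)$, put
$$\phi_j=\phi(j),\qquad a_j=(-1)^p\phi^{(p)}(j).$$
Up to a common factor and a reflection of $\phi$, the linear system of [1] is
$$\mathbf b^{(t)}_q=\Delta t^{-p}\sum_j a_jy_q(j),\qquad \mathbf G^{(t)}_{q,\alpha}=\sum_j\phi_jg_{q,\alpha}(j).$$
Hence $(\mathbf b^{(t)}-\mathbf G^{(t)}\mathbf w^\star)_q=\Delta t^{-p}\mathcal R[y_q]$, where
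$$\mathcal R[h]=\sum_j\big(a_jh(j)-\phi_jh^{(p)}(j)\big).$$
Every pair of real vectors $(a_j),(\phi_j)$ comes from some smooth test function. Thus every linear discretization on these nodes is included.

Let $W_\theta$ be the set of functions $\int e^{i\omega s}\,d\mu(\omega)$, where $\mu$ is a complex measure on $[-\theta,\theta]$ of total variation at most one. Define
$$\varepsilon(\phi)=\sup_{h\in W_\theta}|\mathcal R[h]|=\max_{|\omega|\le\theta}\big|\mathcal R[e^{i\omega s}]\big|.$$
If every $y_q\in W_\theta$ and $\mathbf G^{(t)}$ has full column rank, then
$$\big\|(\mathbf G^{(t)})^\dagger\mathbf b^{(t)}-\mathbf w^\star\big\|_2\le\frac{|\mathcal Q|^{1/2}\,\varepsilon(\phi)}{\Delta t^{p}\,\sigma_{\min}(\mathbf G^{(t)})}.\tag{2.1}$$

> **Problem:** Determine the smallest residual available with $K$ snapshots,
> $$E_K^{(p)}(\theta)=\inf\Big\{\varepsilon(\phi):\ \sum_j\phi_j=1\Big\},$$
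> and find test functions that attain its rate of decay.

For $\theta\ge2\pi$ there is no convergence: $\mathcal R[e^{2\pi is}]-\mathcal R[1]=-(2\pi i)^p$, so $E_K^{(p)}(\theta)\ge\pi$. Adding a snapshot cannot increase the infimum, so our estimates for odd $K$ extend to even $K$.

## 3. Comparison Functions

We use two functions that vanish at the nodes. The first is analytic in the slit plane $D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge M\}$. On $D$ define
$$r(s)=\sqrt{n^2-\sigma^2s^2}\quad(\operatorname{Re}r>0),\qquad \chi=\frac{2n}{n+r},\qquad \Pi(s)=\prod_j(s-j).$$
The quotient $(r+\eta s)/(n+s)=(n-s)/(r-\eta s)$ is analytic and has no zeros in the simply connected domain $D$. We may therefore set
$$L(s)=2\log\frac{r+\eta s}{n+s}\quad(L(0)=0),\qquad \Psi(s)=\exp\int_0^sL .$$
For an integer $N\ge1$, let
$$\kappa=A^{-1}\,\Pi\,\Psi\,\chi^{-N},\qquad A=\big(n/(e\tau)\big)^K .$$
The function $\kappa$ is odd and real on $(-M,M)$. Its only zeros in $D$ are simple zeros at the nodes.

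For $|s|<m+1$, write $\kappa(s)=v(s)\sin\pi s$ and $d=2v'/v$, and put
$$\Lambda(s)=\frac{\Pi'(s)}{\Pi(s)}-\pi\cot\pi s=\sum_{l=m+1}^\infty\frac{2s}{l^2-s^2}.$$
Then $d(j)=\kappa''(j)/\kappa'(j)$ and $\Lambda(j)=\sum_{l\ne j}(j-l)^{-1}$.

**Lemma 3.1.** *Let $1\le N\le3\log_2K$.*

*(i) The functions $d$ and $\Lambda$ are odd and bounded by $C\log K$ on $|s|\le n$. Moreover $j\,d(j)\ge0$ at every node.*

*(ii) We have $\kappa'(j)^{-2}\le C\tau^{-2K}e^{-cj^2/K}$ at every node, and $\kappa'(j)^{-2}\ge c\tau^{-2K}$ for $|j|\le\sqrt K$.*

*(iii) Let $Q$ be rational, with finite poles only at nodes and $Q(s)=O_K(|s|^{2N-2})$ at infinity. For $|\omega|\le\theta$,*
$$\Big|\sum_j\operatorname*{Res}_{s=j}\frac{Q(s)e^{i\omega s}}{\kappa(s)^2}\Big|\le C\int_{|x|\ge M}|Q(x)|\Big(\frac{2M}{|x|}\Big)^{2N}dx .$$

*(iv) If $N=1$ and $Q=1$, the left side in (iii) is at most $C\sqrt K$.*

The second function is entire.

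**Lemma 3.2.** *There is a real entire function $k$ of exponential type at most $\theta/2$, with simple zeros at the nodes and zeros at $\pm\lambda$ for some $\lambda\in[M,CK]$, such that the following hold.*

*(i) $|k|\le C$ on $\mathbb R$, and $|k(x)|\le Ce^{-cK}$ for real $|x|\le(n+M)/2$.*

*(ii) At every node, $k'(j)^2\ge c\tau^{2K}e^{cj^2/K}$ and $j\,k''(j)/k'(j)\ge0$. Both inequalities also hold for $\tilde k(s)=k(s)/(1-s^2/\lambda^2)$.*

Appendices A and B contain the proofs. The next lemma compensates for the missing first derivatives when $p=2$.

**Lemma 3.3.** *Let $d_j$ be real numbers with $jd_j\ge0$, and define*
$$(\mathbf H\beta)_j=\sum_{l\ne j}\frac{\beta_l}{j-l}-d_j\beta_j .$$
*Every $\beta\in\mathbb R^K$ satisfies $\|\beta\|_2\le|\sum_j\beta_j|+K\|\mathbf H\beta\|_2$.*

*Proof.* Symmetrizing the double sum gives
$$2\sum_jj\beta_j(\mathbf H\beta)_j=\Big(\sum_j\beta_j\Big)^2-\|\beta\|_2^2-2\sum_jjd_j\beta_j^2 .$$
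Thus $\|\beta\|_2^2\le(\sum_j\beta_j)^2+K\|\beta\|_2\|\mathbf H\beta\|_2$, which implies the claim. ∎

## 4. Optimal Weak Forms

We begin with the lower bound. It requires no positivity, symmetry or normalization.

**Theorem 4.1.** *Fix $0<\theta<2\pi$ and let $K$ be large. Every real test function on $K$ nodes satisfies $\varepsilon(\phi)\ge\delta_p\sum_j|\phi_j|$, where*
$$\delta_1=c\,\tau^{2K},\qquad\delta_2=c\,K^{-4}\tau^{2K}.$$

*Proof.* Write $\varepsilon=\varepsilon(\phi)$. Let $h$ be entire of type at most $\theta$ and square integrable on $\mathbb R$. By the Paley–Wiener theorem, $h(s)=\int_{-\theta}^\theta e^{i\omega s}\hat h(\omega)\,d\omega$. Plancherel's theorem and Cauchy–Schwarz give $\|\hat h\|_{L^1}\le\sqrt2\|h\|_{L^2}$. Hence
$$|\mathcal R[h]|\le\sqrt2\,\varepsilon\,\|h\|_{L^2}.\tag{4.1}$$
We also use Bernstein's inequality: $\|h'\|_\infty\le\theta\|h\|_\infty$ for $h$ of type at most $\theta$ and bounded on $\mathbb R$.

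*First order.* Let $h_j=k^2/(s-j)$. It vanishes at every node. Its derivative vanishes at every node except $j$, where it equals $k'(j)^2$.

For $|x|\le(n+M)/2$ we have $|h_j(x)|\le\|k'\|_\infty|k(x)|\le Ce^{-cK}$. For all other real $x$ we have $|h_j(x)|\le C/|x|$. Therefore $\|h_j\|_{L^2}\le CK^{-1/2}$. By (4.1) and Lemma 3.2(ii),
$$|\phi_j|\le C\varepsilon\,\tau^{-2K}K^{-1/2}e^{-cj^2/K}.$$
Summing over $j$ proves the claim.

*Second order.* Bernstein's inequality gives $|k(x)|\le C\min\{1,||x|-\lambda|\}$, so
$$|\tilde k(x)|\le\frac{CK}{1+||x|-\lambda|}.$$
Thus $\|\tilde k\|_{L^2}$, $\|\tilde k\|_\infty$ and $\|\tilde k'\|_\infty$ are at most $CK$. It follows that $\tilde k^2$ and $\tilde k^2/(s-j)$ have $L^2$ norms at most $CK^2$.

Put $\beta_j=\phi_j\tilde k'(j)^2$ and $d_j=\tilde k''(j)/\tilde k'(j)$. The second derivative of $\tilde k^2/(s-j)$ equals $2\tilde k'(l)^2/(l-j)$ at a node $l\ne j$, and $2d_j\tilde k'(j)^2$ at $j$. Consequently
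$$\mathcal R[\tilde k^2]=-2\sum_j\beta_j,\qquad\mathcal R\big[\tilde k^2/(s-j)\big]=2(\mathbf H\beta)_j .$$
By (4.1), each of these has modulus at most $CK^2\varepsilon$. Lemma 3.3 gives $\|\beta\|_2\le CK^{7/2}\varepsilon$, and hence
$$\sum_j|\phi_j|\le C\tau^{-2K}\sqrt K\,\|\beta\|_2\le CK^4\tau^{-2K}\varepsilon .\qquad∎$$

**Theorem 4.2.** *Fix $0<\theta<2\pi$ and let $K$ be large.*

*(i) Let $p=1$. On a neighborhood of $[-m,m]$, take $\phi$ proportional to*
$$\frac{(r(s)+\eta n)^{2K}}{(n+r(s))^2\,\Gamma(m+1+s)^2\,\Gamma(m+1-s)^2}\left(\frac{n+s}{r(s)+\eta s}\right)^{4s}.\tag{4.2}$$
*Cut it off smoothly inside $(-n,n)$ and normalize it so that $\sum_j\phi_j=1$. Then all $\phi_j>0$ and $\varepsilon(\phi)\le C\tau^{2K}$.*

*(ii) Let $p=2$. There is an even test function with $\sum_j\phi_j=1$, $\sum_j|\phi_j|=1+o(1)$ and $\varepsilon(\phi)\le K^C\tau^{2K}$.*

*In both cases $\sum_j|a_j|\le K^C$.*

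*Proof.* Near a node, with $z=s-j$,
$$\kappa(s)^{-2}=\kappa'(j)^{-2}z^{-2}\big(1-d(j)z+O_K(z^2)\big).\tag{4.3}$$

*First order.* Take $N=1$. Differentiation shows that on $(-n,n)$,
$$\Psi(s)=\Big(\frac{r+\eta s}{n+s}\Big)^{2s}\Big(\frac{(1+\eta)n}{r+\eta n}\Big)^{K}.$$
Also $\Pi(s)/\sin\pi s$ is a constant multiple of $\Gamma(m+1+s)\Gamma(m+1-s)$. So (4.2) is a multiple of $v^{-2}$, and
$$\phi_j=Z^{-1}\kappa'(j)^{-2},\qquad a_j=d(j)\phi_j,\qquad Z=\sum_j\kappa'(j)^{-2}.$$
By (4.3), $\mathcal R[h]=-Z^{-1}\sum_j\operatorname{Res}_{s=j}h/\kappa^2$ for entire $h$. Lemma 3.1(ii) gives $Z\ge c\sqrt K\tau^{-2K}$, so Lemma 3.1(iv) gives $\varepsilon(\phi)\le C\tau^{2K}$. Lemma 3.1(i) gives $\sum_j|a_j|\le C\log K$.

*Second order.* Take $\ell=\lceil\log_2K\rceil$ and $N=2\ell+1$, and form $\mathbf H$ with $d_j=d(j)$. We seek
$$Q(s)=\sum_j\frac{\gamma_j}{s-j}+Q_0(s),$$
with $Q_0$ a polynomial, such that $Q/\kappa^2$ has no $z^{-2}$ term at any node. By (4.3), this is the condition
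$$(\mathbf H\gamma)_j+Q_0(j)=0\quad\text{for all }j.\tag{4.4}$$

We first solve (4.4) approximately. Let $g(s)=(1-s^2/n^2)^\ell$ and $f=\Lambda-d$. Let $T$ be the Taylor polynomial of $f$ at zero of degree less than $2\ell$. Define
$$S(s)=\sum_l\frac{g(s)-g(l)}{s-l},\qquad Q_0=S-g'-gT .$$
Then $Q_0$ is an odd real polynomial of degree less than $4\ell$. Since $(\mathbf Hg)_j=g(j)f(j)-S(j)+g'(j)$, the defect is
$$e_j:=(\mathbf Hg)_j+Q_0(j)=g(j)\big(f(j)-T(j)\big),$$
which is odd in $j$. With $x=j/n$, Cauchy's estimates and Lemma 3.1(i) give
$$|e_j|\le C\log K\,\frac{(1-x^2)^\ell x^{2\ell}}{1-|x|}\le C\,4^{-\ell}\log K\le CK^{-2}\log K .$$

We now remove the defect exactly. The matrix $\mathbf H$ maps even vectors of sum zero to odd vectors. Both spaces have dimension $m$, and the map is injective by Lemma 3.3. So there is an even $\xi$ of sum zero with $\mathbf H\xi=-e$. The same lemma gives
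$$\|\xi\|_2\le K\|e\|_2\le CK^{-1/2}\log K=o(1).$$
The vector $\gamma_j=g(j)+\xi_j$ solves (4.4).

Let $\varrho_j=\operatorname{Res}_{s=j}Q/\kappa^2$. For entire $h$, (4.3) and (4.4) give
$$\operatorname*{Res}_{s=j}\frac{Qh}{\kappa^2}=\frac{\gamma_j}{2\kappa'(j)^2}h''(j)+\varrho_jh(j).$$
Set
$$Z=\sum_j\frac{\gamma_j}{2\kappa'(j)^2},\qquad\phi_j=\frac{\gamma_j}{2Z\kappa'(j)^2},\qquad a_j=-\frac{\varrho_j}{Z}.$$
We have $g(j)\ge0$ at every node, and $g(j)\ge1/2$ for $|j|\le\sqrt K$. By Lemma 3.1(ii),
$$\sum_j\frac{g(j)}{\kappa'(j)^2}\ge c\sqrt K\tau^{-2K},\qquad\sum_j\frac{|\xi_j|}{\kappa'(j)^2}=o\big(\sqrt K\tau^{-2K}\big).$$
Hence $Z\ge c\sqrt K\tau^{-2K}$ and $\sum_j|\phi_j|=1+o(1)$. The weights are real and even, and $\mathcal R[h]=-Z^{-1}\sum_j\operatorname{Res}_{s=j}Qh/\kappa^2$.

For real $|x|\ge M$, put $y=|x|/n>1$. Then $|g(x)|$, $|g'(x)|$ and $|S(x)|$ are at most $Cy^{2\ell}$. Also $|T(x)|\le C(\log K)^2y^{2\ell}$ and $|\sum_j\gamma_j/(x-j)|\le C$. Thus $|Q(x)|\le Ky^{4\ell}$, and Lemma 3.1(iii) yields
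$$\varepsilon(\phi)\le CZ^{-1}K\,(2/\sigma)^{4\ell}\int_M^\infty\frac{M^2}{x^2}\,dx\le K^C\tau^{2K}.$$

Finally, the circle $|s-j|=1/2$ lies in the disk $|s|\le n$. On this circle $|Q|\le K^C$ and $|\sin\pi s|\ge c$. Lemma 3.1(i) also gives $|v(j)/v(s)|^2\le K^C$ there. So $|\varrho_j|\le K^C\kappa'(j)^{-2}$, and $\sum_j|a_j|\le K^C$. ∎

Together, the theorems show that for fixed $0<\theta<2\pi$ and large $K$,
$$E_K^{(1)}(\theta)\asymp\tan(\theta/8)^{2K},\qquad cK^{-4}\le\frac{E_K^{(2)}(\theta)}{\tan(\theta/8)^{2K}}\le K^C .$$
The least memory that achieves a residual $\epsilon\to0$ is therefore
$$\frac{\log(1/\epsilon)}{2\log\cot(\theta/8)}+\begin{cases}O(1),&p=1,\\ O(\log\log(1/\epsilon)),&p=2.\end{cases}$$
For this dimensionless residual, a second time derivative needs no extra memory to leading order.

**Remark 4.3.** A small residual for $\theta>\pi$ does not mean that aliased frequencies are resolved. The test function suppresses them on both sides of the equation. The lower bound on $\sigma_{\min}$ needed in (2.1) must come from slower components of the data.

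**Remark 4.4.** High accuracy is compatible with noise averaging. Independent noise enters $\mathbf b^{(t)}$ in proportion to $\|a\|_2$, which has order $K^{-p-1/2}$ for a dilated bump of unit mass.

Convolve both weight vectors of Theorem 4.2 with $p+1$ uniform averages of length $B\le K$ and with a binomial average of length $O(\log K)$. This preserves the mass and cannot increase $\varepsilon$. For $|\omega|\le\min\{\theta,\pi\}$, the new symbol $\sum_ja_je^{ij\omega}$ has modulus at most
$$C(|\omega|^p+\varepsilon)\min\{1,(B|\omega|)^{-p-1}\}.$$
On the rest of $[-\pi,\pi]$, the binomial factor reduces it below $K^{-3}$. Parseval's identity gives $\|a\|_2\le CB^{-p-1/2}$. Any fixed positive fraction of additional memory thus secures noise of order at most $K^{-p-1/2}$.

### 4.1. Consequences for Identification

The residual can appear in full as a permanent coefficient error.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.1, let $p=2$, let $\phi$ be even with $(\phi_j)\ne0$, and let the library contain $u$. There are $\omega\in(0,\theta]$ and $\tilde w\in\mathbb R$ with the following property. Put $w^\star=-\omega^2/\Delta t^2$. For every solution of $\partial_{tt}u=w^\star u$, the model $\partial_{tt}u=\tilde wu$ fits $(\mathbf G^{(t)},\mathbf b^{(t)})$ exactly at all times, and*
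$$|\tilde w-w^\star|\ge\delta_2/(2\Delta t^2).$$

*Proof.* Let $\hat a(\omega)=\sum_ja_j\cos j\omega$ and $\hat\phi(\omega)=\sum_j\phi_j\cos j\omega$. The latter has finitely many zeros in $[0,\theta]$. By continuity, we can choose $\omega\in(0,\theta]$ with $\hat\phi(\omega)\ne0$ and $|\hat a+\omega^2\hat\phi|\ge\varepsilon(\phi)/2$.

Each $y_q$ is a combination of $\cos\omega s$ and $\sin\omega s$. Hence $\mathbf b_q^{(t)}=\Delta t^{-2}\hat a\,y_q(0)$, and the column for $u$ has entries $\hat\phi\,y_q(0)$. Take $\tilde w=\hat a/(\hat\phi\,\Delta t^2)$, and apply Theorem 4.1 with $|\hat\phi|\le\sum_j|\phi_j|$. ∎

If $\mathbf G^{(0)}$ has full column rank, the least-squares initialization of [1] returns this incorrect model. Every later gradient vanishes there. The online iteration remains at it for as long as the threshold on that coefficient is at most $|\tilde w|$.

The lower bound also survives nonlinear estimation, provided the estimator sees only sampled values.

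**Corollary 4.6.** *Under the hypotheses of Theorem 4.1, let $y\in W_\theta$ be real and satisfy $y^{(p)}=wg$ with $w\neq0$. Put $\zeta=\delta_p/\theta^p$ and $\tilde w=(1+\zeta)w$. There are real functions $\tilde y\in2W_\theta$ and $\tilde g$ with $\tilde y^{(p)}=\tilde w\tilde g$ that agree with $y$ and $g$, respectively, at all nodes. Any estimator of the coefficient that is a function of these $2K$ values therefore errs by at least $\zeta|w|/2$ on one of the two inputs.*

*Proof.* Consider the real vector space of functions $\omega\mapsto\mathcal R[e^{i\omega s}]$ on $[-\theta,\theta]$, as the real weights vary, with the supremum norm. By Theorem 4.1, $-\zeta\sum_j\phi_jy^{(p)}(j)$ defines a functional on it of norm at most one.

By the Hahn–Banach and Riesz theorems, this functional equals $\operatorname{Re}\int\mathcal R[e^{i\omega s}]\,d\mu$ for some $\mu$ of total variation at most one. Let $h=\operatorname{Re}\int e^{i\omega s}d\mu\in W_\theta$. Comparing the coefficients of $a_j$ and $\phi_j$ gives $h(j)=0$ and $h^{(p)}(j)=\zeta y^{(p)}(j)$. Take $\tilde y=y+h$ and $\tilde g=\tilde y^{(p)}/\tilde w$. ∎

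This covers test functions chosen adaptively from those values. It does not cover methods that use a known relation between $g$ and $y$ to simulate the equation between snapshots.

## 5. Examples

### 5.1. Comparison of Rates

For centered differences approximating $y''$, the weight $\phi_j$ is concentrated at $j=0$. The problem is then polynomial approximation of $\arccos^2x$ on $[\cos\theta,1]$. For $\theta<\pi$, Bernstein's theorem on analytic functions gives the factor $\tan(\theta/4)$ per snapshot.

Another natural design makes the Fourier transform of $\phi$ uniformly small at all alias frequencies $|\omega|\ge2\pi-\theta$. The best possible level, relative to its value at zero, is $1/\cosh(n(2\pi-\theta))$. This is the van der Maas bound, recalled in [9, §1]. The optimal exponent is strictly larger, because $2\log\cot(\theta/8)>\pi-\theta/2$ on $(0,2\pi)$.

| Decay exponent per snapshot | $\theta=\pi/4$ | $\pi/2$ | $\pi$ | $3\pi/2$ |
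|---|---|---|---|---|
| Centered differences, $\log\cot(\theta/4)$ | 1.61 | 0.88 | – | – |
| Uniform alias suppression, $\pi-\theta/2$ | 2.75 | 2.36 | 1.57 | 0.79 |
| Optimal weak form, $2\log\cot(\theta/8)$ | 4.64 | 3.23 | 1.76 | 0.81 |

### 5.2. The Spurious Term in the Wave Equation

The experiments in [1] use $\phi(s)=(1-s^2/m^2)_+^9$. The Euler–Maclaurin formula gives $\sum_j\phi''(j)\sim307.2\,m^{-9}$, while $\sum_j\phi_j\asymp m$. For $p=2$ and large $K$, the normalized residual is therefore at least $cK^{-10}$, even on constant signals.

For $K=9$, direct summation gives, with rounded coefficients,
$$\hat a(\omega)/\hat\phi(\omega)=-1.257\times10^{-4}-0.997\,\omega^2+O(\omega^4).$$
The three-dimensional wave experiment has $\Delta t=0.0122$. To this order, slowly oscillating solutions of $\partial_{tt}u=\Delta u$ are thus fitted by
$$\partial_{tt}u=0.997\,\Delta u-0.84\,u .$$
This agrees with the spurious term of about $-0.8u$ reported in [1] for $K=9$. It does not explain the similar term reported in a few noisy trials with $K=13$.

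Nine snapshots do not force this defect. Numerov's classical weights $a=(1,-2,1)$ and $(\phi_j)=(1,10,1)/12$ use three snapshots and have residual $\omega^6/240+O(\omega^8)$.

## 6. Conclusions

For noise-free band-limited data, we have determined the exponential rate at which memory can reduce the temporal quadrature residual of online WSINDy. The rate is the same for first- and second-order equations. In the first-order case, (4.2) is optimal up to a constant factor.

For $p=2$ we have not determined the exact power of $K$, and our weights are only asymptotically nonnegative. Our constants are not uniform in $\theta$. Data that are not band-limited, spatial quadrature error, and coefficients that drift within a window all require additional error terms.

## Appendix A. Proof of Lemma 3.1

*Representation of $\Psi$.* The identity $(r+\eta s)(r-\eta s)=n^2-s^2$ shows that $L$ is odd. It is real on $(-M,M)$.

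On the upper bank of the slit $x\ge M$ we have $r=-iq$, where $q=\sqrt{\sigma^2x^2-n^2}$. Thus $\operatorname{Im}L(x+i0)=-\pi\rho(x)$, where
$$\rho(x)=\frac2\pi\arctan\frac{q}{\eta x},\qquad\pi\rho'(x)=\frac{2\eta n^2}{q(x^2-n^2)}\ge\frac{2\eta n^2}{x^3}.\tag{A.1}$$
The density $\rho$ increases from $0$ to $\theta/(2\pi)<1$. Put $\nu(x)=\int_M^x\rho$.

At infinity in the upper half-plane, $r=-i\sigma s+O_K(|s|^{-1})$. Hence $L=-i\theta/2-K/s+O_K(|s|^{-2})$. Integrating and using conjugate symmetry, we obtain
$$|\Psi(s)|\asymp_K|s|^{-K}e^{\theta|\operatorname{Im}s|/2}\qquad(|s|\to\infty).\tag{A.2}$$
Since $L$ is bounded in the upper half-plane, $\operatorname{Im}L$ is the Poisson integral of its boundary values. Together with $L(0)=0$, this gives
$$L(s)=-\int_M^\infty\frac{2s\,\rho(t)}{t^2-s^2}\,dt,\qquad\log|\Psi(s)|=\int_M^\infty\log\Big|1-\frac{s^2}{t^2}\Big|\rho(t)\,dt .\tag{A.3}$$
The second formula extends continuously to the slits.

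*Size on the real axis.* Let $P(s)=\exp\int_{-n}^n\log|s-t|\,dt$, and put $U(x)=\log(P(x)|\Psi(x)|)$ for real $x$. This function is even and continuous. For $x>0$ with $x\ne n$,
$$U'(x)=\log\frac{|r+\eta x|^2}{|n^2-x^2|}.$$
For $x>M$ this vanishes. For $0<x<M$ it equals $\log|(r+\eta x)/(r-\eta x)|$, a positive function of $x/n$. On $[0,M]$ it has the continuous primitive
$$x\log\Big|\frac{r+\eta x}{r-\eta x}\Big|-n\log\Big|\frac{r+\eta n}{r-\eta n}\Big|.$$
Hence $U(M)-U(0)=n\log\frac{1+\eta}{1-\eta}=-K\log\tau$. Since $U(0)=K\log(n/e)$, we conclude that
$$\frac{P(x)|\Psi(x)|}{A}\ \begin{cases}=1,&|x|\ge M,\\ \le1,&x\in\mathbb R,\\ \le e^{-cK},&|x|\le(n+M)/2.\end{cases}\tag{A.4}$$

The sum $\log|\Pi(s)|$ is the midpoint rule for $\log P(s)$. The second $t$-derivative of $\log|s-t|$ is bounded by $|s-t|^{-2}$. So $|\Pi(s)|\asymp P(s)$ whenever $\operatorname{dist}(s,[-n,n])\ge1$. For all real $x$ it follows that
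$$|\Pi(x)|\le|\Pi(x+i)|\le CP(x+i)\le CP(x),\tag{A.5}$$
where the last step uses $\int_{\mathbb R}\log(1+t^{-2})\,dt<\infty$. Stirling's formula gives
$$|\kappa'(0)|=m!^2/A\asymp\tau^K.\tag{A.6}$$

*Parts (i) and (ii).* We have $d=2\Lambda+2L-2N\chi'/\chi$, with $\chi'/\chi=\sigma^2s/(r(n+r))$. All three terms are odd.

On $|s|\le n$ we have $|\Lambda|\le\Lambda(n)\le C\log K$, and $|L|\le C$ by (A.3). Also $|r|\ge\eta n$ there, so $|\chi'/\chi|\le C|s|/K^2$. This proves the bounds in (i).

For $0\le s\le m$, comparison with an integral and $\rho\le1$ give
$$\Lambda(s)+L(s)\ge\int_{m+1}^M\frac{2s}{t^2-s^2}\,dt\ge\frac{cs}{K}.$$
Since $N=O(\log K)$, it follows that $d(s)\ge cs/K$, which completes (i). For $0\le s\le m/2$ we also have $d(s)\le2\Lambda(s)\le Cs/K$. Part (ii) now follows from (A.6) and $\kappa'(j)^2=\kappa'(0)^2\exp\int_0^{|j|}d$.

*Part (iii).* Apply the residue theorem in the intersection of $D$ with a large disk. By (A.2), the integrand is $O_K(|s|^{-2})$ on the circle when $|\omega|\le\theta$. In the limit, only the four banks of the slits contribute. There $|\chi|=2M/|x|$, and (A.4) gives
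$$|\kappa|^{-2}=(P/\Pi)^2(2M/|x|)^{2N}\le C(2M/|x|)^{2N}.$$

*Part (iv).* By conjugation and reflection, it suffices to estimate the upper bank of $[M,\infty)$, uniformly in $\omega$. Its integral is
$$\int_M^\infty V(x)\,e^{i(\omega x+2\pi\nu(x))}\,dx,\qquad V=(P/\Pi)^2\chi^2 .$$
The factor $P/\Pi$ is bounded. It is also monotone, because convexity gives $(x-j)^{-1}\le\int_{j-1/2}^{j+1/2}(x-t)^{-1}dt$. The function $\chi$ has modulus $2M/x$ and a monotone argument in $[0,\pi/2)$. So on any interval $[X,2X]$ with $X\ge M$, both $\sup|V|$ and the total variation of $V$ are at most $CM^2/X^2$.

We use van der Corput's lemma [17, Ch. VIII, §1.2]: if a real phase $\Phi$ satisfies $\Phi''\ge\mu>0$ on an interval, then $|\int Ve^{i\Phi}|\le C\mu^{-1/2}(\sup|V|+\operatorname{Var}V)$. By (A.1) it applies on $[X,2X]$ with $\mu=cK^2/X^3$. That interval therefore contributes at most $CKX^{-1/2}$. Summing over $X=M,2M,4M,\dots$ gives $C\sqrt K$. ∎

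## Appendix B. Proof of Lemma 3.2

Divide $[M,\infty)$ into consecutive intervals $J_1,J_2,\dots$, each of mass one for $\rho(t)\,dt$. Let $\lambda_l=\int_{J_l}t\rho(t)\,dt$ be their centroids, and define
$$k(s)=A^{-1}\Pi(s)\prod_{l=1}^\infty\Big(1-\frac{s^2}{\lambda_l^2}\Big),\qquad\lambda=\lambda_1 .$$

By (A.1), $\rho(t)\asymp\min\{1,((t-M)/M)^{1/2}\}$. Integrating gives $\rho(t)\asymp\min\{1,(\nu(t)/K)^{1/3}\}$. The lengths $|J_l|$ are nonincreasing and at least one, and they satisfy
$$|J_l|\asymp\max\{1,(K/l)^{1/3}\},\qquad\rho\le C/|J_l|\ \text{ on }J_l .\tag{B.1}$$
In particular $M\le\lambda\le CK$, and $\lambda_l\ge M+l-1$, so the product converges.

For $l\ge2$ and real $y$, the value $\log(1+y^2/\lambda_l^2)$ is at most the $\rho$-average of $\log(1+y^2/t^2)$ over $J_{l-1}$. By (A.3), the infinite product thus has modulus at most $(1+|s|^2/\lambda^2)\Psi(i|s|)$. By (A.2), $k$ has type at most $\theta/2$.

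*Part (i).* For real $x$, put
$$D_l(x)=\log|x-\lambda_l|-\int_{J_l}\log|x-t|\,\rho(t)\,dt .$$
For $x\notin J_l$, concavity and Taylor's theorem at the centroid give
$$0\le D_l(x)\le|J_l|^2/\operatorname{dist}(x,J_l)^2.\tag{B.2}$$
If $\operatorname{dist}(x,J_l)\le|J_l|$, then $|x-\lambda_l|\le2|J_l|$, and (B.1) gives
$$D_l(x)\le\log2+\frac{C}{|J_l|}\int_{\mathbb R}\log^+\frac{|J_l|}{|x-t|}\,dt\le C .$$
So $D_l(x)\le C$ in all cases.

Choose $l_0$ with $x\in J_{l_0}$, taking $l_0=0$ if $x<M$. For $l\ge l_0+2$, monotonicity of the lengths gives $\operatorname{dist}(x,J_l)\ge(l-l_0-1)|J_l|$. For $l\le l_0-2$, (B.1) gives
$$\operatorname{dist}(x,J_l)\ge(l_0-l-1)|J_{l_0}|\ge c\,(l_0-l-1)(l/l_0)^{1/3}|J_l| .$$
The sum $\sum_{l=1}^{l_0-2}(l_0/l)^{2/3}(l_0-l-1)^{-2}$ is bounded uniformly in $l_0$, as one sees by splitting it at $l_0/2$. Hence (B.2) gives $\sum_{l\ge1}D_l(x)\le C$ for every real $x$. Since $D_l(0)\ge0$, (A.3) yields
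$$\log\prod_{l\ge1}\Big|1-\frac{x^2}{\lambda_l^2}\Big|-\log|\Psi(x)|=\sum_{l\ge1}\big(D_l(x)+D_l(-x)-2D_l(0)\big)\le C .$$
With (A.5), this gives $|k(x)|\le CP(x)|\Psi(x)|/A$. Part (i) follows from (A.4).

*Part (ii).* Write $k(s)=v_0(s)\sin\pi s$, so that $v_0$ is even. Since $\lambda_l\ge\lfloor M\rfloor+l-1$, for $0\le s\le m$ we have
$$\frac{v_0'(s)}{v_0(s)}=\Lambda(s)-\sum_{l\ge1}\frac{2s}{\lambda_l^2-s^2}\ge\sum_{m<l<\lfloor M\rfloor}\frac{2s}{l^2-s^2}\ge\frac{cs}{K}.$$
At the nodes, $k''(j)/k'(j)=2v_0'(j)/v_0(j)$ and $|k'(j)|=\pi|v_0(j)|$. Moreover $|k'(0)|=m!^2/A\asymp\tau^K$ by (A.6). Both inequalities in (ii) follow. Removing the factor with $l=1$ leaves $k'(0)$ unchanged and does not decrease $v_0'/v_0$ on $[0,m]$, so they also hold for $\tilde k$. ∎
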